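\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\toD}{\stackrel{D}{\longrightarrow}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bOmega}{\boldsymbol{\Omega}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bh}{\mathbf{h}}
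\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title{\bf All limit laws of quadratic statistics and a Lindeberg--Feller theorem for uniform-over-dimension location tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Location tests for data of arbitrary dimension rest on U-statistics of degree two whose kernel and underlying distribution change with the sample size. Many sufficient conditions are known for their normal and weighted chi-square approximations. In this work, we find all possible limit laws of such statistics, and necessary and sufficient conditions for the two approximations. The data are one i.i.d.\ sample, or two of comparable sizes. With no moment assumption, the limits are exactly the quadratic expressions in a Gaussian sequence and a Poisson process, with independent noise attached to pairs of Poisson points. When the variance is finite, the statistic is close in law to its Gaussian counterpart if and only if two Lindeberg conditions hold. A moment-free criterion for asymptotic normality follows. We apply these results to the kernel two-sample location statistic of Karmakar, Chowdhury, Dutta and Genton, under a condition that makes its higher-order Hoeffding terms negligible and is void for the mean kernel. Its weighted chi-square approximation holds uniformly over the dimension if and only if one family of squared inner products is uniformly integrable. In that case, a single data-driven cut-off is valid for every covariance structure.
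\end{abstract}

\section{Introduction}

Most tests of location for high-dimensional data are built from inner products between distinct observations, or between scores such as their spatial signs (see, e.g., \citealp{BS,CQ}). The limit law of such a statistic is a weighted sum of centered $\chi^2_1$ variables when the dimension $p$ is fixed. It is normal when $p$ grows and the coordinates are weakly dependent. Since a data set comes with only one value of $p$, \citet{KCDG} asked for an approximation whose error tends to zero uniformly over $p$ as the sample size $n$ grows. They obtained one for a class of kernel two-sample statistics, assuming a factor model and one of two conditions on the eigenvalues. Their cut-off uses one of two covariance estimators, chosen according to the unknown covariance structure. They left the uniform-over-dimension theory of U-statistics for future work.

Uniform convergence over $p$ means convergence along every sequence $p_n$. The underlying question therefore concerns sums $\sum_{a<b}q_n(\xi_a,\xi_b)$ in which both the kernel and the distribution depend on $n$ in an arbitrary way. Which laws can occur in the limit, and exactly when do the usual approximations hold? For sums of independent variables, the answers are the infinitely divisible laws and the Lindeberg--Feller theorem \citep{GK}. In this work, we give the answers in degree two, for one i.i.d.\ sample or two of comparable sizes.

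Theorem \ref{thm:all} lists all the limit laws, with no assumption on moments or on the kernel. Theorem \ref{thm:LF} shows that a statistic with finite variance is close in law to its Gaussian counterpart if and only if two Lindeberg conditions hold, one for single observations and one for pairs. Theorem \ref{thm:normal} characterizes asymptotic normality without moment assumptions.

For the location problem, we find that the statistic based on means already produces every law on the list under the null hypothesis. For a general kernel whose higher-order Hoeffding terms are negligible, we obtain necessary and sufficient conditions for the approximation of \citet{KCDG}. They place no restriction on the eigenvalues. We also give one cut-off that is valid whenever the approximation holds.

For a fixed kernel, the limit theory is classical \citep{RV,DM}, and \citet{GZ} proved that its second moment condition is necessary. For varying kernels, sufficient conditions were given by \citet{Hall} and \citet{dJ} for normal limits, and by \citet{JJ} for infinitely divisible ones. Weighted chi-square approximations without eigenvalue conditions were obtained under higher moment conditions by \citet{WX} and \citet{Huang}. For recent error bounds, see \citet{CD} and \citet{Liu}. The sufficiency half of Theorem \ref{thm:LF} is close to these results. What is new, to our knowledge, is the necessity half and the classification. The nearest converse that we know is due to \citet{PT}. It concerns normal limits of double Poisson integrals, and assumes that the kernels vanish in $L^4$ and that the fourth powers of the integrals are uniformly integrable; see also \citet{DP}.

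All limit laws have been determined for Gaussian quadratic forms \citep{Sev,NP}, and, under moment assumptions, for polynomials in i.i.d.\ variables with a fixed law \citep{BDMM,HMP}. The closest work is that of \citet{BMM} on quadratic forms with $0$--$1$ coefficients in sparse Bernoulli variables. From it we take the idea of separating influential observations from the rest. Our limits also resemble the representations of exchangeable random sheets and random measures in \citet[Chapters 8 and 9]{Kal}, and our proof uses the Aldous--Hoover theorem.

Section \ref{sec:theory} states the general results, and Section \ref{sec:tests} applies them to two-sample location tests. In Section \ref{sec:compare}, our conditions are compared with earlier ones through examples. Section \ref{sec:conclusion} describes what remains open. All proofs are in the Appendix.

\section{Limit theory for quadratic statistics}\label{sec:theory}

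For each $n=n_1+n_2$, let $\xi_1,\ldots,\xi_n$ be independent. The first $n_1$ have law $P_1$ and the others have law $P_2$. These laws live on disjoint measurable spaces and may depend on $n$ in any way. Throughout the paper, $n_1/n\to\tau\in(0,1)$. We often suppress the index $n$.

\begin{definition}
A \emph{quadratic statistic} is a sum $Q_n=\sum_{a<b}q_n(\xi_a,\xi_b)$, where $q_n$ is a symmetric, measurable, real function.
\end{definition}

Constants and sums $\sum_a v(\xi_a)$ are quadratic statistics, so any centering and scaling can be absorbed in $q_n$. One-sample U-statistics are obtained by letting $q_n$ vanish unless both arguments come from the first sample.

We first describe the limits. Let $Z_1,Z_2,\ldots$ be independent $N(0,1)$ variables. Let $\{x_i\}$ be a Poisson process with a $\sigma$-finite intensity $\mu$ on a standard Borel space $\mathcal X$. Let $u_{ii'}$, $i<i'$, be independent uniform variables on $[0,1]$. The three families are independent. Write $I_1$ and $I_2$ for the compensated Poisson integrals. For finite $\mu$ and symmetric $w$, they are
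\[
I_1(b)=\sum_i b(x_i)-\int b\dd\mu,\qquad
I_2(w)=\sum_{i\ne i'}w(x_i,x_{i'})-2\sum_i\int w(x_i,\cdot)\dd\mu+\iint w\dd\mu^2 .
\]
They extend to square integrable functions for every $\mu$ by isometry.

\begin{definition}\label{def:form}
A \emph{quadratic L\'evy form} is a random variable
\begin{align}
U={}&c+\sum_j a_jZ_j+\frac12\sum_{j,l}\Lambda_{jl}\big(Z_jZ_l-\I\{j=l\}\big)+I_1(b)+\sum_jZ_jI_1(g_j)\nonumber\\
&+\frac12I_2(\overline W)+\sum_{i<i'}\big\{W(x_i,x_{i'},u_{ii'})-\overline W(x_i,x_{i'})\big\}.\label{eq:form}
\end{align}
Here $\Lambda$ is symmetric, $W$ is symmetric in its first two arguments, $\overline W=\int_0^1W(\cdot,\cdot,u)\dd u$, and
\[
\sum_j a_j^2+\frac12\sum_{j,l}\Lambda_{jl}^2+\int\Big(b^2+\sum_jg_j^2\Big)\dd\mu+\frac12\iiint W^2\dd\mu^2\dd u<\infty .
\]
The series converge in $L^2$, and the last expression is $\Var(U)$. A random variable on the same space is a \emph{quadratic L\'evy variable} if, for every $\epsilon>0$, it equals some quadratic L\'evy form outside an event of probability at most $\epsilon$.
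\end{definition}

The last sentence allows heavy tails. If only $c$, $a$ and $b$ are present, it describes the removal of large jumps, and the laws obtained are exactly the infinitely divisible ones.

\begin{theorem}[All limit laws]\label{thm:all}
\begin{enumerate}[label=(\alph*)]
\item Every tight sequence of quadratic statistics has a subsequence that converges in distribution to a quadratic L\'evy variable. If the second moments are bounded, the limit can be taken to be a quadratic L\'evy form.
\item Every quadratic L\'evy variable is the limit in distribution of a sequence of one-sample quadratic statistics.
\end{enumerate}
\end{theorem}

Next, suppose that $\E[Q_n^2]<\infty$. The Hoeffding decomposition is
\begin{equation}\label{eq:hoeff}
Q_n=\E[Q_n]+\sum_af(\xi_a)+\sum_{a<b}k(\xi_a,\xi_b),
\end{equation}
where $f$ and each $k(x,\cdot)$ have mean zero under both $P_1$ and $P_2$. Put $\nu=n_1P_1+n_2P_2$. We write $\|\cdot\|$ for the norms of $L^2(\nu)$ and $L^2(\nu^2)$, and $\|k\|_\op$ for the norm of the integral operator on $L^2(\nu)$ with kernel $k$. Then $\Var(Q_n)=\|f\|^2+\{1/2+O(1/n)\}\|k\|^2$. The influence of an observation at $x$ is
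\[
H(x)=f(x)^2+\int k(x,y)^2\dd\nu(y).
\]

The \emph{Gaussian counterpart} of $Q_n$ is $G_n=J_1(f)+J_2(k)/2$, where $J_1$ and $J_2$ are the Gaussian Wiener--It\^o integrals over $L^2(\nu)$. If $k$ has eigenvalues $\lambda_j$ and $f$ has coordinates $f_j$ in a complete eigenbasis, then $G_n$ has the law of $\sum_j\{f_jZ_j+\lambda_j(Z_j^2-1)/2\}$. Consider the following conditions.
\begin{enumerate}[label=(A\arabic*)]
\item For every $\epsilon>0$, $\int H\,\I\{H>\epsilon\}\dd\nu\to0$.\label{A1}
\item For every $\epsilon>0$, $\iint k^2\,\I\{|k|>\epsilon\}\dd\nu^2\to0$.\label{A2}
\end{enumerate}
Let $d_K$ denote the Kolmogorov distance between laws.

\begin{theorem}[Lindeberg--Feller theorem in degree two]\label{thm:LF}
Let $Q_n$ be quadratic statistics with mean $0$ and variance tending to $1$. Then $d_K(Q_n,G_n)\to0$ if and only if \ref{A1} and \ref{A2} hold.
\end{theorem}

\begin{remark}
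For $k=0$, this is the classical theorem. In degree two, it matters that the weights are those of the kernel. The $\chi^2_1$ law is infinitely divisible, so it is also a limit of statistics that violate \ref{A1}. Necessity therefore cannot be read off from the type of the limit.
\end{remark}

\begin{theorem}[Normal convergence without moments]\label{thm:normal}
Quadratic statistics $Q_n$ converge in distribution to $N(0,1)$ if and only if there are square integrable quadratic statistics $\widetilde Q_n$ such that
\[
\P(\widetilde Q_n\ne Q_n)\to0,\qquad \E[\widetilde Q_n]\to0,\qquad \Var(\widetilde Q_n)\to1,
\]
and whose components in \eqref{eq:hoeff} satisfy \ref{A1}, \ref{A2} and $\|k\|_\op\to0$. If $Q_n$ has mean $0$ and variance $1$, one may take $\widetilde Q_n=Q_n$.
\end{theorem}

In general, $\widetilde Q_n$ is obtained by the truncation in Lemma \ref{lem:local}. The theorem shows that conditions of the type used by \citet{Hall} and \citet{dJ} are, after truncation, the only route to a normal limit.

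\section{Two-sample location tests}\label{sec:tests}

Let $\bX_1,\ldots,\bX_{n_1}$ and $\bY_1,\ldots,\bY_{n_2}$ be independent i.i.d.\ samples in $\mathbb R^p$. For a kernel $\bh_p:\mathbb R^p\times\mathbb R^p\to\mathbb R^p$, write $\bh_{ij}=\bh_p(\bX_i,\bY_j)$ and $\bdelta_p=\E[\bh_{11}]$. To test $\mathrm H_0:\bdelta_p=\mathbf 0$, \citet{KCDG} use
\[
T_{n,p}=\frac1{nn_1n_2}\sum_{i\ne i'}\sum_{j\ne j'}\bh_{ij}^\top\bh_{i'j'} .
\]
For the mean kernel $\bh_p(\bx,\by)=\bx-\by$, this is a multiple of the statistic of \citet{CQ}. It is then a quadratic statistic, so Theorem \ref{thm:normal} says exactly when it is asymptotically normal. Nothing in Definition \ref{def:form} can be excluded for this statistic.

\begin{theorem}\label{thm:mean}
Take the mean kernel, and let the dimension and the two distributions vary with $n$ subject to $\mathrm H_0$. The limit laws of $T_{n,p_n}$ are exactly the laws of quadratic L\'evy variables. Each is attained with finitely supported distributions.
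\end{theorem}

Now take any kernel with $\E\|\bh_{11}\|^2<\infty$. Let $\bV_p$ equal $\E[\bh_{11}\mid\bX_1]-\bdelta_p$ with probability $1-\tau$, and $\E[\bh_{11}\mid\bY_1]-\bdelta_p$ with probability $\tau$. Let $\bV_p'$ be an independent copy. Define
\[
\bSigma_p=\Var(\bV_p),\qquad \sigma_p^2=\tr(\bSigma_p^2),\qquad
\bOmega_p=\Var\big(\bh_{11}-\E[\bh_{11}\mid\bX_1]-\E[\bh_{11}\mid\bY_1]\big).
\]
We assume $\sigma_p>0$. If $\lambda_{p,r}$ are the eigenvalues of $\bSigma_p$, the approximation proposed by \citet{KCDG} for the null law of $T_{n,p}/(\sqrt2\sigma_p)$ is the law of
\[
\zeta_p=\sum_{r=1}^p\lambda_{p,r}(Z_r^2-1)/(\sqrt2\sigma_p).
\]

For each $n$, let $\mathcal P_n$ be any collection of models, a model being a dimension, a kernel and a pair of distributions. Suprema below are over $\mathcal P_n$. Consider the following conditions.
\begin{enumerate}[label=(B\arabic*)]
\item $\sup\ \tr(\bOmega_p^2)/(n^2\sigma_p^2)\to0$.\label{B1}
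\item For every $\epsilon>0$, $\sup\ \sigma_p^{-2}\,\E\big[\bV_p^\top\bSigma_p\bV_p\,\I\{\bV_p^\top\bSigma_p\bV_p>\epsilon n\sigma_p^2\}\big]\to0$.\label{B2}
\item For every $\epsilon>0$, $\sup\ \sigma_p^{-2}\,\E\big[(\bV_p^\top\bV_p')^2\,\I\{|\bV_p^\top\bV_p'|>\epsilon n\sigma_p\}\big]\to0$.\label{B3}
\end{enumerate}
Condition \ref{B1} makes the Hoeffding terms of degrees three and four negligible. It is void for the mean kernel, since then $\bOmega_p=\mathbf 0$.

To implement the test, define a symmetric $n\times n$ matrix $\widehat\bM$ with zero diagonal by
\begin{gather*}
\widehat M_{i,i'}=\frac1{nn_1n_2}\sum_{j\ne j'}\bh_{ij}^\top\bh_{i'j'},\qquad
\widehat M_{n_1+j,n_1+j'}=\frac1{nn_1n_2}\sum_{i\ne i'}\bh_{ij}^\top\bh_{i'j'},\\
\widehat M_{i,n_1+j}=\frac1{nn_1n_2}\sum_{i':\,i'\ne i}\ \sum_{j':\,j'\ne j}\bh_{ij'}^\top\bh_{i'j}.
\end{gather*}
Let $T^*=\sum_{a\ne b}\widehat M_{ab}e_ae_b$, where the $e_a$ are independent $N(0,1)$ variables, independent of the data. The test rejects when $T_{n,p}$ exceeds the conditional $(1-\alpha)$-quantile of $T^*$, for a fixed $\alpha\in(0,1)$. This is a weighted chi-square cut-off whose weights are the eigenvalues of $\widehat\bM$. It is a version of the multiplier bootstrap of \citet{DeM}. Related devices were used for location tests by \citet{WX} and \citet{FW}.

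\begin{theorem}\label{thm:iff}
Suppose that every model in $\mathcal P_n$ satisfies $\mathrm H_0$ and that \ref{B1} holds. The following are equivalent, all limits being uniform over $\mathcal P_n$.
\begin{enumerate}[label=(\alph*)]
\item $d_K\big(T_{n,p}/(\sqrt2\sigma_p),\zeta_p\big)\to0$.
\item Conditions \ref{B2} and \ref{B3} hold.
\item $\tr(\widehat\bM^2)/\sigma_p^2\to1$ in probability.
\item The Kolmogorov distance between the conditional law of $T^*/(\sqrt2\sigma_p)$ and the law of $\zeta_p$ tends to zero in probability.
\end{enumerate}
\end{theorem}

The equivalence of (a) and (c) is a degree-two analogue of Raikov's theorem (see \citealp{GK}). Under \ref{B1}, the approximation holds exactly when the natural variance estimator is ratio-consistent. In the setting of \citet{KCDG}, the criterion is especially simple.

\begin{corollary}\label{cor:ui}
Fix one null model for each $p\in\mathbb N$, and suppose that $\sup_p\tr(\bOmega_p^2)/\sigma_p^2<\infty$. Then $\sup_pd_K\big(T_{n,p}/(\sqrt2\sigma_p),\zeta_p\big)\to0$ if and only if the family
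\[
(\bV_p^\top\bV_p')^2/\tr(\bSigma_p^2),\qquad p\in\mathbb N,
\]
is uniformly integrable.
\end{corollary}

Finally, we state the level and power of the test.

\begin{theorem}\label{thm:test}
Suppose that \ref{B1} holds.
\begin{enumerate}[label=(\alph*)]
\item If the models satisfy $\mathrm H_0$ and any one of the statements in Theorem \ref{thm:iff} holds, then the rejection probability tends to $\alpha$ uniformly over $\mathcal P_n$.
\item If $\inf_{\mathcal P_n}n\|\bdelta_p\|^2/\sigma_p\to\infty$, then the rejection probability tends to $1$ uniformly over $\mathcal P_n$.
\end{enumerate}
\end{theorem}

\section{Comparison of conditions}\label{sec:compare}

In this section, (C2)--(C7) and Models 1--3 are the conditions and the simulation models of \citet{KCDG}. The comparison is theoretical.

\subsection{Models for which the approximation holds}

Since $\tr(\bOmega_p^2)\le\{\tr(\bOmega_p)\}^2$, the first half of (C2) implies the hypothesis of Corollary \ref{cor:ui}. Under the factor model (C3), $\bV_p^\top\bV_p'$ is a mixture of bilinear forms $\bz^\top\mathbf A\bz'$ with $\tr(\mathbf A^\top\mathbf A)\le C\sigma_p^2$. Its fourth moment is then at most $C'\sigma_p^4$, which gives uniform integrability. Hence the eigenvalue conditions (C4) and (C5) are not needed for the null approximation. With our cut-off, the structural conditions (C6) and (C7) are not needed for the test.

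These last conditions are a real restriction. For Gaussian data with $p=100$ and nominal level $0.05$, \citet{KCDG} report size $0.009$ for one of their cut-offs under independence, and size $0.187$ for the other under equi-correlation.

Next, take the mean kernel and centered observations $R\mathbf A_p\bz$. Here $\bz$ is standard Gaussian, $\mathbf A_p\ne\mathbf 0$ is arbitrary, and $R$ is an independent scalar with a fixed law and $0<\E[R^2]<\infty$. The variable in Corollary \ref{cor:ui} is $R^2R'^2$ times an independent variable that is bounded in $L^2$, so it is uniformly integrable. This covers the multivariate $t_4$ law of Model 2, which has no fourth moment and so violates (C3).

\subsection{Models for which it fails}

Take the mean kernel, and let both samples be uniform on the $p\ge2$ coordinate vectors. Then $\bV_p^\top\bSigma_p\bV_p=\sigma_p^2=(p-1)/p^2$, so \ref{B2} holds. If $p/n^2$ stays bounded away from zero, ties between observations violate \ref{B3}. The approximation then fails, although the data are bounded and no eigenvalue dominates.

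Finally, take the mean kernel and the spherical Cauchy law of Model 3, with $n,p\to\infty$. The rescaled radii converge to a Poisson process $\{x_i\}$ on $(0,\infty)$ with intensity proportional to $x^{-2}\dd x$. Finitely many normalized inner products of Gaussian vectors are asymptotically independent normal variables, and small radii contribute little conditional variance. Hence
\[
T_{n,p}/(n\sqrt p)\toD2\sum_{i<i'}x_ix_{i'}\Phi^{-1}(u_{ii'}),
\]
where $\Phi$ is the standard normal distribution function. This limit consists of the last term of \eqref{eq:form} alone.

\section{Conclusions}\label{sec:conclusion}

We have determined all limit laws of U-statistics of degree two with varying kernels and distributions. We have also found exact conditions for their normal and weighted chi-square approximations. Under \ref{B1}, this settles when the uniform-over-dimension approximation for two-sample location statistics holds, and one test is valid in all those cases.

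We have not given criteria for convergence to a prescribed non-normal law. The parameters in \eqref{eq:form} are not determined by the law, so such criteria would probably concern the partial sum process. Statistics of higher degree also remain open. They include $T_{n,p}$ when \ref{B1} fails.

\section*{Appendix: Proofs of mathematical results}

Below, $C$ denotes constants that do not depend on $n$, and $\psi(u)=e^{\mathrm iu}-1-\mathrm iu$. We use two consequences of the Paley--Zygmund inequality. If $R\ge0$ has mean $m$ and variance at most $3m$, then
\begin{equation}\label{eq:pz}
\P(R\ge m/2)\ge m/(4m+12).
\end{equation}
If $R$ is a polynomial of degree at most two in independent random signs, then Bonami's inequality $\E[R^4]\le81(\E[R^2])^2$ gives
\begin{equation}\label{eq:bonami}
\P\big(R^2\ge\E[R^2]/2\big)\ge1/324 .
\end{equation}

For a Poisson process with intensity $\nu$, let $D_xF$ be the change in a functional $F$ when a point is added at $x$. We use the Mecke formula, the identity $\E[e^{\mathrm iI_1(\ell)}]=\exp\int\psi(\ell)\dd\nu$, and, for square integrable $F$,
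\begin{equation}\label{eq:fock}
\E[I_2(r)F]=\iint r(x,y)\,\E[D_xD_yF]\dd\nu^2 ;
\end{equation}
see \citet[Chapters 4, 12 and 18]{LP}.

The first lemma reduces tight sequences to square integrable ones.

\begin{lemma}\label{lem:local}
Let $Q_n$ be tight. For every small $\epsilon>0$, there are quadratic statistics $Q_n^\epsilon$ with bounded second moments and $\P(Q_n^\epsilon\ne Q_n)\le C\epsilon$ for large $n$. If $Q_n\toD U$, then also
\[
(1-C\epsilon)\limsup_n\E[(Q_n^\epsilon)^2]\le\E[U^2].
\]
Here $C$ depends only on $\tau$.
\end{lemma}

\begin{proof}
\emph{Step 1: recentering the kernel.} Let $(\xi_a')$ be an independent copy of the sample, and define
\[
\Delta(x,x';y,y')=q(x,y)-q(x',y)-q(x,y')+q(x',y').
\]
Use random signs to choose between $\xi_a$ and $\xi_a'$. The resulting statistic has the law of $Q_n$. It is a polynomial in the signs, with second-order coefficients $\Delta(\xi_a,\xi_a';\xi_b,\xi_b')/4$. By \eqref{eq:bonami}, the sum of the squares of these coefficients is tight.

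Let $N=\lfloor\min(n_1,n_2)/2\rfloor$. Fix disjoint index sets $I,J$ of size $N$, each inside one sample. Put $S=\sum_{a\in I,b\in J}\Delta(\xi_a,\xi_a';\xi_b,\xi_b')^2$, and choose $s_m>0$ with $\E[1-e^{-s_mS}]\le4^{-m}$ for all $n$ and $m\ge1$.

Given the variables indexed by $J$, $S$ is a sum of $N$ i.i.d.\ terms. By Jensen's inequality for the $N$-th power, $\E[e^{-sS}]$ does not decrease if all $\xi_a'$, $a\in I$, are replaced by one common random point $x_0$. Likewise, we may then replace all $\xi_b'$, $b\in J$, by one point $y_0$. For the new sum, $\sum_m2^m\E[1-e^{-s_mS}]\le1$. The same bound holds for some nonrandom choice of $(x_0,y_0)$, depending on $n$.

Set $\kappa(x,y)=\Delta(x,x_0;y,y_0)$, and symmetrize it if $I$ and $J$ lie in the same sample. Doing this for the three pairs of samples gives a symmetric kernel $\kappa$ with two properties. The difference $Q_n-\sum_{a<b}\kappa(\xi_a,\xi_b)$ is a sum of functions of single observations. All the sums $\sum_{a\in I,b\in J}\kappa(\xi_a,\xi_b)^2$ are tight.

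\emph{Step 2: truncating the kernel.} Put $F=\min(\kappa^2/t^2,1)$ and $A=\{x:\int F(x,\cdot)\dd\nu>\epsilon\}$. As $t\to\infty$, the sums $\sum_{I\times J}F$ tend to zero in probability, uniformly in $n$.

If $x\in A$, then for $J$ in one of the two samples, $\sum_{b\in J}F(x,\xi_b)$ has mean at least $\epsilon/C$. By \eqref{eq:pz}, the probability that some $\xi_a$, $a\in I$, lies in $A$ therefore tends to zero as $t\to\infty$, uniformly in $n$. Hence so does $\nu(A)$. The part of $\sum_{I\times J}F$ with both points outside $A$ has variance at most $1+2\epsilon$ times its mean. By \eqref{eq:pz}, this mean also tends to zero. We can thus fix $t$ such that, for all $n$,
\[
\nu(A)\le\epsilon,\qquad \iint_{A^c\times A^c}F\dd\nu^2\le\epsilon .
\]
The set $\mathcal B=\{(x,y)\in A^c\times A^c:|\kappa|>t\}$ has measure at most $\epsilon$, and so has each of its sections. Let $\kappa_1$ equal $\kappa$ on $(A^c\times A^c)\setminus\mathcal B$ and zero elsewhere. Then $|\kappa_1|$, $\|\kappa_1\|$ and all $\|\kappa_1(x,\cdot)\|$ are at most $t$.

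\emph{Step 3: truncating the linear part.} Let $k_1$ be the degenerate part of $\kappa_1$. Outside an event of probability $2\epsilon$, we have $Q_n=\sum_{a<b}k_1(\xi_a,\xi_b)+\sum_av(\xi_a)$ for some function $v$. The first sum has bounded variance, so $\P(|\sum_av(\xi_a)|>s)\le3\epsilon$ for some fixed $s$. Random swapping and \eqref{eq:bonami} give
\[
\P\Big(\sum_a\{v(\xi_a)-v(\xi_a')\}^2>8s^2\Big)\le972\epsilon .
\]
Put $s_1^2=8s^2/\epsilon$. By \eqref{eq:pz}, $\sum_a\E\min[\{v(\xi_a)-v(\xi_a')\}^2/s_1^2,1]\le C\epsilon$. Hence there is a function $v_0$, constant on each sample space, with $\int\min\{(v-v_0)^2/s_1^2,1\}\dd\nu\le C\epsilon$. The set $A^*=A\cup\{|v-v_0|>s_1\}$ has measure at most $C\epsilon$.

Let $\kappa_2$ be $\kappa_1$ set to zero whenever an argument lies in $A^*$, and let $k$ be its degenerate part. Passing from $\kappa_1$ to $\kappa_2$ changes $v$ at $x\notin A^*$, apart from constants, by at most $\nu(A^*)^{1/2}\|\kappa_1(x,\cdot)\|$. This is bounded both uniformly and in $L^2(\nu)$.

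Let $\mathcal E$ be the event that an observation lies in $A^*$ or a pair lies in $\mathcal B$, so that $\P(\mathcal E)\le C\epsilon$. Off $\mathcal E$, $Q_n$ equals
\[
Q_n^\epsilon=c_n+\sum_af_0(\xi_a)+\sum_{a<b}k(\xi_a,\xi_b),
\]
where $f_0$ vanishes on $A^*$ and is bounded both uniformly and in $L^2(\nu)$. The variance of $Q_n^\epsilon$ is bounded. Its mean is then bounded by the tightness of $Q_n$.

\emph{Step 4: the second moment.} Let $f$ and $H$ refer to $Q_n^\epsilon$, and put $M=\E[(Q_n^\epsilon)^2]$. By the Cauchy--Schwarz inequality, $f-f_0$ and $k-\kappa_2$ are uniformly $O(n^{-1/2})$, and $H=O(1/n)$ on $A^*$. Moreover, $H$ is uniformly bounded and $\int H\dd\nu\le3M$ for large $n$. Conditioning on the offending observation or pair gives
\[
\E[(Q_n^\epsilon)^2\I_{\mathcal E}]\le2\int_{A^*}(M+H)\dd\nu+4\iint_{\mathcal B}\{M+H(x)+H(y)+k^2\}\dd\nu^2\le C\epsilon M+o(1).
\]
Here we used the bound on the sections of $\mathcal B$.

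Expanding the fourth powers shows that the fourth central moment of $Q_n^\epsilon$ is at most $C\{M^2+\int H^2\dd\nu+\iint k^4\dd\nu^2\}$, which is bounded. Thus $(Q_n^\epsilon)^2$ is uniformly integrable. It equals $Q_n^2$ off $\mathcal E$, so $\limsup_n\E[(Q_n^\epsilon)^2\I_{\mathcal E^c}]\le\E[U^2]$. The result follows.
\end{proof}

The next lemma shows that, for certain kernels, the pairs act as if they were independent. The proof uses Tikhomirov's device of differentiating the characteristic function.

\begin{lemma}\label{lem:pairs}
Let $r$ be symmetric, and suppose that $\|\ell\|,\|r\|\le L$. Then
\[
\Big|\E\big[e^{\mathrm iI_1(\ell)+\mathrm iI_2(r)/2}\big]-\exp\Big\{\int\psi(\ell)\dd\nu+\frac12\iint\psi(r)\dd\nu^2\Big\}\Big|
\le C_L\Big(\|r\|_\op+\sup_x\|r(x,\cdot)\|\Big).
\]
\end{lemma}

\begin{proof}
For $0\le s\le1$, let $F=I_1(\ell)+sI_2(r)/2$ and $\varphi(s)=\E[e^{\mathrm iF}]$. Put $d_x=D_xF=\ell(x)+sI_1(r(x,\cdot))$, so that $\E\int d_x^2\dd\nu\le2L^2$. We have
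\[
D_xD_ye^{\mathrm iF}=e^{\mathrm iF}\big\{(e^{\mathrm id_x}-1)(e^{\mathrm id_y}-1)+e^{\mathrm i(d_x+d_y)}(e^{\mathrm isr(x,y)}-1)\big\}.
\]
Insert this in $\varphi'(s)=(\mathrm i/2)\E[I_2(r)e^{\mathrm iF}]$ using \eqref{eq:fock}. The first term contributes at most $L^2\|r\|_\op$. In the second, replacing $e^{\mathrm i(d_x+d_y)}$ by $1$ costs at most
\[
\int\|r(x,\cdot)\|^2\,\E|d_x|\dd\nu(x)\le2L^2\sup_x\|r(x,\cdot)\|.
\]
Up to these errors, $\varphi'(s)=\varphi(s)\frac{\mathrm d}{\mathrm ds}\frac12\iint\psi(sr)\dd\nu^2$. Integrating this linear equation proves the lemma.
\end{proof}

\begin{lemma}\label{lem:joint}
For each $m\in\mathbb N$, let $Q_n^m$ be quadratic statistics of the same data, with $\sup_n\E[(Q_n^m)^2]<\infty$. Along a subsequence, they converge jointly in distribution to quadratic L\'evy forms built from the same Gaussian, Poisson and uniform variables.
\end{lemma}

\begin{proof}
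We pass to subsequences freely. Subtract the means, and rescale so that $\|f^m\|^2+\|k^m\|^2\le2^{-m}$. Regard $f=(f^m)$ and $k=(k^m)$ as $\ell^2$-valued, and put $H=\sum_mH^m$. Then $\int H\dd\nu\le1$. Operator norm bounds below refer to each coordinate $m$.

\emph{Step 1: Poissonization.} As in \citet{DM}, replace the sample sizes by independent Poisson variables with means $n_1$ and $n_2$. The terms added or removed are orthogonal, so the mean squared change is $O(n^{-1/2})$. The new statistic is $F=I_1(f)+I_2(k)/2$ for a Poisson process with intensity $\nu$, because the compensators vanish.

\emph{Step 2: light and heavy points.} Let $\pi_n$ be the image of the measure $H\dd\nu$ under $H$. We may assume that $\pi_n\to\pi$ weakly on $[0,\infty]$. Choose $\delta_n\to0$ so slowly that $\pi_n[0,\delta_n]\to\pi\{0\}$. Define
\[
B=\{H\le\delta_n\},\qquad A_\delta=\{\delta<H<1/\delta\},
\]
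where neither $\delta$ nor $1/\delta$ is an atom of $\pi$. Note that $\nu(A_\delta)\le1/\delta$. Let $F^\delta$ be obtained from $F$ by setting $f$ and $k$ to zero when an argument is outside $A_\delta\cup B$.

Removing $\{\delta_n<H\le\delta\}$ costs at most $\pi_n(\delta_n,\delta]$ in mean square. The set $\{H\ge1/\delta\}$ has measure at most $\delta$, so it contains no point with probability at least $1-\delta$. In that case its removal changes only the compensators, by a variable of $L^2$ norm $O(\sqrt\delta)$. Hence
\begin{equation}\label{eq:approx}
\lim_{\delta\to0}\limsup_n\P(|F-F^\delta|>\epsilon)=0\quad\text{for every }\epsilon>0 .
\end{equation}

\emph{Step 3: the Gaussian coordinates.} Consider the positive operator on $L^2(B,\nu)$ with kernel
\[
f(y)\cdot f(y')+\int k(x,y)\cdot k(x,y')\dd\nu(x).
\]
Its trace is at most one. Let $\theta_{n,1}\ge\theta_{n,2}\ge\cdots$ be its eigenvalues, with orthonormal eigenfunctions $\phi_j$. The kernel is an inner product of vectors of squared lengths $H(y)$ and $H(y')$. Bessel's inequality therefore gives $\sum_j\theta_{n,j}\phi_j(y)^2\le H(y)\le\delta_n$.

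We may assume that $\theta_{n,j}\to\theta_j$ for each $j$. Let $d_n$ increase to the number of positive $\theta_j$ so slowly that, with $\theta_{n,0}=1$,
\begin{equation}\label{eq:slow}
\sum_{j\le d_n}|\theta_{n,j}-\theta_j|\to0,\qquad \omega_n^2:=\theta_{n,d_n+1}+\delta_n/\theta_{n,d_n}\to0 .
\end{equation}
Extend the $\phi_j$ by zero, and let $\Pi$ be the projection onto $\phi_1,\ldots,\phi_{d_n}$. For $j,l\le d_n$ and $x\notin B$, put
\[
a_{n,j}=\langle f,\phi_j\rangle,\quad \Lambda_{n,jl}=\langle k,\phi_j\otimes\phi_l\rangle,\quad g_{n,j}(x)=\langle k(x,\cdot),\phi_j\rangle,\quad Z_{n,j}=I_1(\phi_j).
\]
We have $|a_{n,j}|^2+\sum_l|\Lambda_{n,jl}|^2+\|g_{n,j}\|^2\le\theta_{n,j}$. By \eqref{eq:slow}, the tails in $j$ are uniformly small in $L^2$. We may thus assume that $a_n\to a$ and $\Lambda_n\to\Lambda$ in $\ell^2$.

Define the remainders
\[
k'(x,y)=k(x,y)-\sum_{j\le d_n}g_{n,j}(x)\phi_j(y)\ \text{ on }B^c\times B,\qquad r=k-\Pi k\Pi\ \text{ on }B\times B .
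\]
The operator above is at most $\theta_{n,d_n+1}$ on the kernel of $\Pi$, and $\sum_{j\le d_n}\phi_j^2\le\omega_n^2$. It follows that
\begin{equation}\label{eq:small}
\|f\I_B-\Pi f\|+\|k'\|_\op+\|r\|_\op+\sup_{y\in B}\big(\|k'(\cdot,y)\|+\|r(\cdot,y)\|\big)+\sup|\Pi k\Pi|\le C\omega_n .
\end{equation}

Put $S_n(x)=I_1(k'(x,\cdot))$ and $R_n=I_2(r)/2$. By \eqref{eq:small}, $\int_{A_\delta}S_n\dd\nu\to0$ in $L^2$. The double integral of the symmetrization of $\phi_j\otimes\phi_l$ is $Z_{n,j}Z_{n,l}-\I\{j=l\}-I_1(\phi_j\phi_l)$, and the last terms are negligible by \eqref{eq:small}. Thus, coordinatewise up to $o_P(1)$,
\begin{align}
F^\delta={}&\sum_ja_{n,j}Z_{n,j}+\frac12\sum_{j,l}\Lambda_{n,jl}\big(Z_{n,j}Z_{n,l}-\I\{j=l\}\big)+R_n+\sum_{x_i\in A_\delta}S_n(x_i)\nonumber\\
&+I_1(f\I_{A_\delta})+\sum_jZ_{n,j}I_1(g_{n,j}\I_{A_\delta})+\frac12I_2(k\I_{A_\delta\times A_\delta}).\label{eq:split}
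\end{align}

\emph{Step 4: asymptotic independence.} The variables $Z_{n,j}$, $S_n(x)$ and $R_n$ depend only on the points in $B$. Fix $x_1,\ldots,x_N\in A_\delta$ and finitely supported vectors $t,t_0,\ldots,t_N$. Put $\ell_0=\sum_jt_{0,j}\phi_j$ and $\ell_i=t_i\cdot k'(x_i,\cdot)$. Since $\psi(u+v)-\psi(u)-\psi(v)=(e^{\mathrm iu}-1)(e^{\mathrm iv}-1)$, induction gives
\[
\Big|\psi\Big(\sum_i\ell_i\Big)-\sum_i\psi(\ell_i)+\sum_{i<i'}\ell_i\ell_{i'}\Big|\le C_N\sum_{i\ne i'}\ell_i^2|\ell_{i'}| .
\]
Integrate over $y\in B$, and then over $(x_1,\ldots,x_N)\in A_\delta^N$. The right side tends to zero, since $\sup|\ell_0|$ and $\sup_y\|k'(\cdot,y)\|$ do. Also $\langle\ell_0,\ell_i\rangle=0$ for $i\ge1$. For distinct $i,i'\ge1$, the integral of $\langle\ell_i,\ell_{i'}\rangle^2$ is $O(\omega_n^2)$, by the bound on $\|k'\|_\op$. Finally, $\int\psi(\ell_0)\dd\nu\to-|t_0|^2/2$.

Apply Lemma \ref{lem:pairs} to $\sum_i\ell_i$ and $t\cdot r$. It shows that the joint characteristic function of $Z_n,S_n(x_1),\ldots,S_n(x_N),R_n$ differs from
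\begin{equation}\label{eq:cf}
e^{-|t_0|^2/2}\ \prod_{i=1}^N\E\big[e^{\mathrm it_i\cdot S_n(x_i)}\big]\ \exp\Big\{\frac12\iint\psi(t\cdot r)\dd\nu^2\Big\}
\end{equation}
by a quantity tending to zero in $L^1(A_\delta^N,\nu^N)$. We may assume that $R_n\toD R$ in $\mathbb R^{\mathbb N}$. Then $R$ is centered, $\E|R|^2<\infty$, and $R$ is infinitely divisible by \eqref{eq:cf}.

\emph{Step 5: the heavy points.} Draw $y_1,y_2,\ldots$ independently from $H\dd\nu$, giving any missing mass to a dummy point with $H=0$. Mark $y_i$ by $H(y_i)$, $f(y_i)$, $(g_{n,j}(y_i))_j$ and the law of $S_n(y_i)$. Mark each pair by $k(y_i,y_{i'})$. Undefined marks are set to zero. If $\mathbb R$ is replaced by $[-\infty,\infty]$, all marks lie in compact metric spaces. We may therefore assume that the array of marks converges in distribution.

The limit array is symmetric and jointly exchangeable, and its subarrays on disjoint index sets are independent. The Aldous--Hoover theorem \citep[Chapter 7]{Kal} represents such an array through independent uniform variables $v_i$ and $u_{ii'}$. The mark of $i$ is a measurable function $(H_\infty,f_\infty,g,\rho)(v_i)$. The mark of a pair is $W(v_i,v_{i'},u_{ii'})$, with $W$ symmetric in its first two arguments. Define
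\[
\mathcal X=\{0<H_\infty<\infty\},\qquad \mathrm d\mu=\mathrm dv/H_\infty(v),\qquad \mathcal X_\delta=\{\delta<H_\infty<1/\delta\}.
\]
By Fatou's lemma, $f_\infty$, $g$ and $W$ are square integrable for $\mu$, and the second moment of $\rho$ is integrable. Each $\rho(v)$, $v\in\mathcal X$, is centered, because $\E|S_n(x)|^2\le H(x)$.

The restriction of $\nu$ to $A_\delta$ has density $\I\{\delta<H<1/\delta\}/H$ with respect to $H\dd\nu$. This is a bounded function of the marks, continuous almost everywhere for the limit law. Hence the marked Poisson process on $A_\delta$ converges in distribution to the marked Poisson process on $\mathcal X_\delta$ with intensity $\mu$.

The compensators in \eqref{eq:split} converge jointly with it. Indeed, each is approximated by a weighted average over $L$ further draws or pairs of draws, with mean squared error at most $C_\delta/L$, both for each $n$ and in the limit. In particular, $\int_{A_\delta}k(x_i,\cdot)\dd\nu$ converges to $\int_{\mathcal X_\delta}\overline W(x_i,\cdot)\dd\mu$.

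By Step 4, the $S_n(x_i)$ become conditionally independent variables with laws $\rho(x_i)$, while $Z$ and $R$ are independent of each other and of everything else. Enlarge $\mathcal X$ by a uniform coordinate, write these variables as $S(x_i)$, and set $b=f_\infty+S$. Then \eqref{eq:split} converges to $R$ plus the form \eqref{eq:form} restricted to $\mathcal X_\delta$, with $c=0$. Letting $\delta\to0$ and using \eqref{eq:approx}, we find that $F$ converges to $R$ plus the full form.

By the L\'evy--Khintchine theorem in Hilbert space \citep[Chapter VI]{Par}, $R$ has the law of a Gaussian vector plus an independent compensated Poisson integral. It is absorbed into $a$ and $b$ by adding Gaussian coordinates and a disjoint piece of $\mathcal X$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
\textbf{(a)} The square integrable case is Lemma \ref{lem:joint}. In general, apply that lemma to the statistics $Q_n^{\epsilon_m}$ of Lemma \ref{lem:local}, with $\epsilon_m=2^{-m}$ and $m$ large. By the portmanteau theorem, the limiting forms satisfy $\P(U^m\ne U^{m+1})\le C2^{-m}$. Almost surely, $U^m$ is eventually constant. Its limit $U$ satisfies $\P(U\ne U^m)\le C2^{-m}$. Thus $U$ is a quadratic L\'evy variable, and $Q_n\toD U$ along the subsequence.

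\textbf{(b)} The set of limit laws is weakly closed. It therefore suffices to treat a form with finitely many $Z_j$, with $\mu(\mathcal X)<\infty$, and with $W$ continuous in its last argument.

Let each observation in the first sample have three independent parts. The first is a standard Gaussian vector $\gamma_a$, and the second is a uniform variable $v_a$. The third is, with probability $\mu(\mathcal X)/n_1$, a point drawn from $\mu/\mu(\mathcal X)$, and is empty otherwise. In \eqref{eq:form}, use these points, replace $Z$ by $n_1^{-1/2}\sum_a\gamma_a$, and replace $u_{ab}$ by the fractional part of $nv_av_b$. The result is a quadratic statistic.

The points converge in total variation to the Poisson process. On any fixed finite index set, the fractional parts converge to independent uniform variables. This follows from the Riemann--Lebesgue lemma, because a nonzero polynomial $\sum m_{ab}v_av_b$ has a density. Hence the statistic converges to $U$.
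\end{proof}

In the next lemma, we apply the construction of Lemma \ref{lem:joint} to one sequence, undo the scaling, and keep $R$ separate from $a$ and $b$. Write
\[
P(Z)=\sum_ja_jZ_j+\frac12\sum_{j,l}\Lambda_{jl}\big(Z_jZ_l-\I\{j=l\}\big),\qquad Y=R+I_1(b).
\]
These two variables are independent. Normal laws are allowed to be degenerate.

\begin{lemma}\label{lem:tail}
Let $\E[Q_n]\to0$ and $\Var(Q_n)\to1$. Suppose that the limit $U$ along the subsequence has $\E[U^2]=1$ and $\E[e^{8s|U|}]<\infty$ for some $s>0$. Then the following hold along the subsequence.
\begin{enumerate}[label=(\alph*)]
\item $U=P(Z)+Y$ and $\|k-\Pi k\Pi\|_\op\to0$.
\item $G_n\toD P(Z)+Y'$, where $Y'\sim N(0,\Var(Y))$ is independent of $Z$.
\item If $Y$ is normal, then \ref{A1} and \ref{A2} hold.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(a)} The idea is that $N$ extra points cost a factor $e^{CN\log N}$ in probability, but create $N^2$ interactions. Let $A,A'\subset\mathcal X$ have finite positive measure, and let $N\ge2$. Add $N$ independent points from $\mu$ conditioned on $A$, and $N$ from $\mu$ conditioned on $A'$, with fresh uniform variables for the new pairs.

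Let $L$ be the number of points in $A\cup A'$. By the Mecke formula, the law of the enlarged configuration has density at most $L^{2N}\{\mu(A)\mu(A')\}^{-N}$ with respect to the original law. The $L^2$ norm of this density is at most $e^{CN\log N}$. By the Cauchy--Schwarz inequality, the new value $U^{AA'}$ of the form satisfies $\E[e^{4s|U^{AA'}|}]\le e^{CN\log N}$. The same holds for the values $U^A$ and $U^{A'}$ obtained by adding one group only.

The double difference $\Xi=U^{AA'}-U^A-U^{A'}+U$ is the sum of $W$ over the $N^2$ pairs joining the two groups. By H\"older's inequality, $\E[e^{s|\Xi|}]\le e^{CN\log N}$. Put
\[
L_\pm(x,y)=\log\int_0^1e^{\pm sW(x,y,u)}\dd u\ \ge\ \pm s\overline W(x,y),
\]
and let $m_\pm$ be the average of $L_\pm$ over $A\times A'$. Conditioning on the added points and using Jensen's inequality gives $\E[e^{\pm s\Xi}]\ge e^{N^2m_\pm}$. Hence $m_\pm\le0$.

The two nonnegative functions $L_\pm\mp s\overline W$ have total average $m_++m_-\le0$, so both vanish. By strict convexity, $W=\overline W$ on $A\times A'$. The inequalities $m_\pm\le0$ then show that $\overline W$ has average zero there. Since $A$ and $A'$ are arbitrary, $W=0$.

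Now $U^A-U=\sum_ib(x_i)+\sum_jZ_j\sum_ig_j(x_i)$, where $i$ runs over the added points. Let $\bar g$ be the average of $(g_j)_j$ over $A$. Integrating first over $Z$ gives
\[
e^{CN\log N}\ge\E\big[\cosh\{s(U^A-U)\}\big]\ge\exp(s^2N^2|\bar g|^2/2).
\]
Thus $\bar g=0$ for every $A$, so $g=0$ and $U=P(Z)+Y$.

Next, $\Var(Q_n)$ differs by $o(1)$ from
\[
|a_n|^2+\frac12|\Lambda_n|^2+\frac12\|r\|^2+\big(\|f\I_{B^c}\|^2+\|k'\|^2\big)+\sum_j\|g_{n,j}\|^2+\frac12\|k\I_{B^c\times B^c}\|^2 .
\]
By Fatou's lemma, the lower limits of these six terms are at least $|a|^2$, $|\Lambda|^2/2$, $\E[R^2]$, $\int b^2\dd\mu$, $0$ and $0$. These numbers add up to $\E[U^2]=1$. So \emph{each term converges to its lower bound}. In particular, the last two vanish. Together with \eqref{eq:small}, this gives $\|k-\Pi k\Pi\|_\op\to0$.

\textbf{(b)} Split $G_n$ into $J_1(\Pi f)+J_2(\Pi k\Pi)/2$ and $J_1(f-\Pi f)+J_2(k-\Pi k\Pi)/2$. The first part converges to $P(Z)$. The double integral in the second part is asymptotically normal, since the operator norm of its kernel tends to zero. For vectors of Wiener--It\^o integrals with convergent covariances, componentwise normal convergence implies joint normal convergence \citep{PTu}. The second part is uncorrelated with the $J_1(\phi_j)$, $j\le d_n$, and its variance tends to $\Var(Y)$. This proves (b).

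\textbf{(c)} The variables $R$ and $I_1(b)$ are independent and infinitely divisible. If their sum is normal, both L\'evy measures vanish. Thus $b=0$ and $R$ is normal. The convergence of the six terms now gives $\int_{B^c}H\dd\nu\to0$, which implies \ref{A1}.

Taking absolute values in \eqref{eq:cf} gives $\iint(1-\cos r)\dd\nu^2\to\E[R^2]$. We also have $\|r\|^2/2\to\E[R^2]$. Hence
\[
\iint(\cos r-1+r^2/2)\dd\nu^2\to0 .
\]
The integrand is nonnegative, and is at least $c_\epsilon r^2$ when $|r|>\epsilon$, with $c_\epsilon>0$. So $r$ satisfies \ref{A2}. On $B\times B$, $k-r$ tends to zero uniformly by \eqref{eq:small}. Elsewhere, $k$ tends to zero in $L^2$. Therefore $k$ satisfies \ref{A2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:LF}]
It suffices to argue along subsequences as in Lemma \ref{lem:joint}. The variables $G_n$ have a uniformly bounded exponential moment. Their limit laws are those of Gaussian polynomials of degree at most two with variance one, and so are continuous. Hence $d_K(Q_n,G_n)\to0$ exactly when the two sequences have the same limits along subsequences.

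Suppose that \ref{A1} and \ref{A2} hold. Then $\pi$ is concentrated at zero, so $\int_{B^c}H\dd\nu\to0$ and $\mu=0$. The kernel $r$ satisfies \ref{A2}. By \eqref{eq:cf}, $R$ is normal with variance $\lim\|r\|^2/2$. Thus $U=P(Z)+R$ has variance one and an exponential moment. By Lemma \ref{lem:tail}(b), $G_n$ has the same limit.

Conversely, suppose that $d_K(Q_n,G_n)\to0$. Then $U$ has variance one and an exponential moment. By Lemma \ref{lem:tail}, $P(Z)+Y$ and $P(Z)+Y'$ have the same law. Diagonalizing $\Lambda$ shows that the characteristic function of $P(Z)$ has no real zeros. Dividing by it, we see that $Y$ is normal. Lemma \ref{lem:tail}(c) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:normal}]
If $\|k\|_\op\to0$, the Gaussian counterpart is asymptotically normal. Sufficiency therefore follows from Theorem \ref{thm:LF}.

Suppose that $Q_n\toD N(0,1)$. If $Q_n$ is already standardized, put $\widetilde Q_n=Q_n$. Otherwise, put $\widetilde Q_n=Q_n^{\epsilon_n}$ in Lemma \ref{lem:local}, with $\epsilon_n\to0$ slowly. Then $\P(\widetilde Q_n\ne Q_n)\to0$ and $\limsup_n\E[\widetilde Q_n^2]\le1$. Since $\widetilde Q_n\toD N(0,1)$, its mean and variance tend to $0$ and $1$.

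Apply Lemma \ref{lem:tail} to $\widetilde Q_n$. After diagonalizing $\Lambda$, the normal limit is the sum of $Y$ and independent variables $a_jZ_j+\Lambda_{jj}(Z_j^2-1)/2$. By Cram\'er's decomposition theorem, each summand is normal. Thus $\Lambda=0$ and $Y$ is normal. Parts (a) and (c) of the lemma give $\|k\|_\op\to0$, \ref{A1} and \ref{A2}.
\end{proof}

For the remaining proofs, index the pooled sample by $a=1,\ldots,n$. Define
\[
c_{ab}=\frac{n_2-1}{nn_1},\qquad \frac{n_1-1}{nn_2},\qquad \frac{(n_1-1)(n_2-1)}{nn_1n_2},
\]
according as both indices are in the first sample, both are in the second, or one is in each.

\begin{proof}[Proof of Theorem \ref{thm:mean}]
One inclusion is Theorem \ref{thm:all}(a). For the other, take the one-sample statistics $Q_n$ of Theorem \ref{thm:all}(b). Fix $n$, draw a large i.i.d.\ pool $y_1,\ldots,y_N$ from $P_1$, and sample from it with replacement. By the law of large numbers for U-statistics, the conditional law of $Q_n$ converges almost surely to its true law as $N\to\infty$. Fix a pool with $N\ge n^3$ for which the Prokhorov distance is below $1/n$.

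The matrix with off-diagonal entries $q_n(y_l,y_{l'})/(2c_{12})$ and a large enough diagonal is the Gram matrix of $N$ vectors in $\mathbb R^N$. Let $\bX$ be uniform on these vectors with probability $1-n^{-2}$. With the remaining probability, let it equal a vector chosen to make $\E[\bX]=\mathbf 0$. Let $\bY=\mathbf 0$. Then $T_{n,N}=c_{12}\sum_{i\ne i'}\bX_i^\top\bX_{i'}$ equals the resampled $Q_n$, unless the extra vector or a repeated index occurs. That event has probability $O(1/n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
It suffices to prove the equivalences along an arbitrary sequence of models. We drop the index $p$ and put $\omega^2=\tr(\bOmega^2)$, so that $\omega=o(n\sigma)$. Let $\bV_{(a)}$ be the centered conditional mean of the kernel given the $a$-th observation.

Write $\bh_{ij}=\bdelta+\bV_{(i)}+\bV_{(n_1+j)}+\bar\bh_{ij}$. Under $\mathrm H_0$, the statistic $T_{n,p}$ is $\sum_{a\ne b}c_{ab}\bV_{(a)}^\top\bV_{(b)}$ plus completely degenerate sums of degrees three and four. Their variances are at most $C\tr(\bSigma\bOmega)/n\le C\sigma\omega/n$ and $C\omega^2/n^2$. Both are $o(\sigma^2)$.

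For any $\bdelta$, the ratio $\widehat M_{ab}/c_{ab}$ is an average of products $(\bdelta+\bV_{(a)}+\mathbf w)^\top(\bdelta+\bV_{(b)}+\mathbf w')$. Given observations $a$ and $b$, the vectors $\mathbf w$ and $\mathbf w'$ are centered functions of two further distinct observations. Their covariance matrices are at most $C\bSigma+\bOmega$, and the two factors of each product are independent. Therefore
\begin{equation}\label{eq:Mhat}
\sum_{a\ne b}\E\big[\{\widehat M_{ab}-c_{ab}(\bdelta+\bV_{(a)})^\top(\bdelta+\bV_{(b)})\}^2\big]
\le C\frac{(\sigma+\|\bdelta\|^2)(\sigma+\omega)}{n}+C\frac{(\sigma+\omega)^2}{n^2}.
\end{equation}
Under $\mathrm H_0$, this is $o(\sigma^2)$.

Let $w_a^2$ be $(1-\tau)/n_1$ in the first sample and $\tau/n_2$ in the second. Then $c_{ab}=w_aw_b\{1+o(1)\}$. Put $k_{ab}=k(\xi_a,\xi_b)=\sqrt2\,w_aw_b\bV_{(a)}^\top\bV_{(b)}/\sigma$. Up to $o_P(1)$ terms, we have shown that
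\[
\frac{T_{n,p}}{\sqrt2\sigma}=\sum_{a<b}k_{ab},\qquad
\frac{T^*}{\sqrt2\sigma}=\sum_{a<b}k_{ab}e_ae_b,\qquad
\frac{\tr(\widehat\bM^2)}{\sigma^2}=S:=\sum_{a<b}k_{ab}^2 .
\]
Moreover, $\E[S]\to1$. The operator $k$ has the same nonzero eigenvalues as $\sqrt2\bSigma/\sigma$, so the Gaussian counterpart is $\zeta_p$. Also $H(\xi_a)=2w_a^2\bV_{(a)}^\top\bSigma\bV_{(a)}/\sigma^2$. Thus \ref{A1} and \ref{A2} are \ref{B2} and \ref{B3}, and Theorem \ref{thm:LF} gives (a) $\Leftrightarrow$ (b).

\emph{(b) $\Rightarrow$ (d).} Attach two independent multipliers $e_a,e_a'$ to each observation. For $s^2+t^2=1$, the kernel $k_{ab}(se_ae_b+te_a'e_b')$ satisfies \ref{A1} and \ref{A2}. Its Gaussian counterpart is $s\zeta_p+t\zeta_p'$, with $\zeta_p'$ an independent copy of $\zeta_p$. Pass to a subsequence on which $\zeta_p\toD\zeta$. By Theorem \ref{thm:LF}, two bootstrap replicates converge jointly to independent copies of $\zeta$. As in \citet{Hoe}, the conditional characteristic function then converges in $L^2$ to that of $\zeta$. Since $\zeta$ has a continuous law, (d) follows.

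\emph{(d) $\Rightarrow$ (c).} For centered Gaussian quadratic forms, convergence in distribution implies convergence of variances, by hypercontractivity. The conditional variance of $T^*$ is $2\tr(\widehat\bM^2)$.

\emph{(c) $\Rightarrow$ (b).} Since $S\ge0$, $\E[S]\to1$ and $S\to1$ in probability, we have $\E|S-1|\to0$. Draw an ordered pair $(a,b)$ and the data jointly, with weight proportional to $k_{ab}^2$. Call this law $\widetilde\P$. Under it, the data have density $S/\E[S]$, so $S\to1$ in $\widetilde\P$-probability. The other $n-2$ observations keep their original law and are independent of $(\xi_a,\xi_b)$. The part of $S$ that involves only them therefore also tends to one. Hence
\[
k_{ab}^2+\sum_{c\ne a,b}k_{ac}^2\to0\quad\text{in $\widetilde\P$-probability.}
\]
The statement about the first term is \ref{A2}.

Write $H=H_0+H_1$, where $H_0(x)=\int k(x,\cdot)^2\,\I\{|k(x,\cdot)|\le1\}\dd\nu$. By \eqref{eq:pz}, the statement about the second term gives $H_0(\xi_a)\to0$ in $\widetilde\P$-probability. This means that $\int H\,\I\{H_0>\epsilon\}\dd\nu\to0$. By \ref{A2}, $\int H_1\dd\nu\to0$. Since $H\,\I\{H>2\epsilon\}\le H\,\I\{H_0>\epsilon\}+2H_1$, condition \ref{A1} follows.
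\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ui}]
Condition \ref{B1} holds. Since the models do not depend on $n$, \ref{B3} is exactly the stated uniform integrability. It implies \ref{B2}, because $\bV_p^\top\bSigma_p\bV_p=\E[(\bV_p^\top\bV_p')^2\mid\bV_p]$ and conditional expectation preserves uniform integrability. Now apply Theorem \ref{thm:iff}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:test}]
\textbf{(a)} By parts (a) and (d) of Theorem \ref{thm:iff}, the conditional distribution function of $T^*$, evaluated at $T_{n,p}$, is asymptotically uniform on $[0,1]$.

\textbf{(b)} We have $\E[T_{n,p}]=(n_1-1)(n_2-1)\|\bdelta\|^2/n$. The decomposition used above gives
\[
\Var(T_{n,p})\le C\big(\sigma^2+n\bdelta^\top\bSigma\bdelta+\bdelta^\top\bOmega\bdelta\big)\le C\big(\sigma^2+n\sigma\|\bdelta\|^2\big).
\]
Hence $T_{n,p}/\E[T_{n,p}]\to1$ in probability. By \eqref{eq:Mhat}, $\E[\tr(\widehat\bM^2)]\le C(\sigma+\|\bdelta\|^2)^2$. By Chebyshev's inequality, the cut-off is at most $\{2\tr(\widehat\bM^2)/\alpha\}^{1/2}$, which is $o_P(n\|\bdelta\|^2)$. The result follows.
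\end{proof}

\end{document}
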